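# The Exact Stability Exponent of Semi-parametric Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dezfouli, Bonilla and Nock proved that the covariance of their Gaussian process network model has a bounded spectrum when all weights are polynomially small and the expected squared signal at each of the $N$ nodes is $O(1/N)$. We determine the spectrum, on the polynomial scale, when the signal per node is of order one. The result holds up to the threshold of mean-square stability and at every sparsity, including bounded degree. Let $\alpha>2$ be the order at which the matrix of centered absolute moments of the arcs has spectral radius one. We show that the $k$-th largest eigenvalue of the covariance is $(N/k)^{2/\alpha}N^{o(1)}$, simultaneously for all $k$. We also give a non-asymptotic upper bound and show that the log-likelihood stays of linear size. In particular, we find the exponent of the smallest singular value of shifted bounded-degree random matrices in their mean-square stable phase.

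## 1 Introduction

In a linear network model, the signal at a node is the sum of an external input and a weighted combination of the other signals. If $B$ is the matrix of connections, the network turns inputs into outputs through $(I-B)^{-1}$. Bayesian methods for structure discovery sample $B$ repeatedly, so their numerical behavior depends on how large this inverse can be.

Dezfouli, Bonilla and Nock (2017), henceforth DBN, study this question for a model with Gaussian process inputs. Their main theorem confines the spectrum of the marginal covariance to a fixed interval. Its hypothesis forces the signal at each node, and each individual weight, to vanish polynomially in $N$. Later matrix concentration inequalities allow a signal of order one, but they still need small individual weights. Neither covers a network in which a node has a few neighbors, joined to it by weights of order one.

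**Main contribution.** We extend the theorem of DBN in two directions. The admissible signal per node grows by a factor of order $N$, up to the mean-square stability threshold, and the constraint that makes individual weights small is removed. In this range the spectrum need not be bounded. We show that it follows a power law, and we compute the exponent for inhomogeneous parameters.

**Theoretical analysis.** The upper bound adds one node at a time and tracks a Schatten norm of a regularized inverse. A weighted recursion along paths keeps the resulting inequality linear, so nothing is lost in the exponent. The lower bound shows that large eigenvalues are produced by rare paths whose weights have a large product.

**Results.** For example, take mean degree $9/5$ and centered weights of variance $1/3$. This network is well inside the mean-square stable phase, yet the largest eigenvalue of its covariance is $N^{1/3+o(1)}$.

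§2 and §3 describe the model and its covariance. §4 states the theorems, §5 compares them with earlier work, §6 gives examples and §7 concludes. The appendix (§8) contains the proofs.

## 2 Model Specification

The network has $N$ nodes, observed at $T$ common times, and $n=NT$. The latent signals satisfy $f=z+B(f+\epsilon_f)$ and the observations are $y=f+\epsilon_y$. The coordinates of $z$ are independent centered Gaussian processes with $T\times T$ covariance $K_t\ne0$. The noises are white and Gaussian, with variances $\sigma_f^2,\sigma_y^2>0$.

We write $\rho$ for the spectral radius and $\varsigma_1\ge\varsigma_2\ge\cdots$ for singular values. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_s=(\sum_k\varsigma_k^s)^{1/s}$.

### 2.1 Distribution of the Network Parameters

We use the sampling model $(M)$ of DBN. The matrix $B=A\odot W$ has zero diagonal. For $i\ne j$, the variables
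$$A_{ij}\sim\mathrm{Bern}(p_{ij}),\qquad W_{ij}\sim\mathcal N(\mu_{ij},\sigma_{ij}^2),\qquad\sigma_{ij}>0,$$
are all independent. Drawing each Bernoulli parameter independently with mean $p_{ij}$ gives the same law. Given $A$, $\det(I-B)$ is a polynomial in $W$ with constant term one, so $G=(I-B)^{-1}$ exists almost surely. Put
$$\bar B=\mathbb EB,\qquad X=B-\bar B,\qquad V_s(i,j)=\mathbb E|X_{ij}|^s,\qquad w_{ij}=(\mu_{ij}^2+\sigma_{ij}^2)^{1/2}.$$

### 2.2 Assumptions

Let $L\ge2$ be an arbitrary constant.

- **(H1)** The signal is spread out: $|\mu_{ij}|,\sigma_{ij}\le L$ and $p_{ij}w_{ij}^2\le L/N$.
- **(H2)** The mean network is invertible: $\|\bar B\|_F\le L$ and $\|(I-\bar B)^{-1}\|\le L$.
- **(H3)** Weights that are not small are uncertain: $|\mu_{ij}|\le L\sigma_{ij}+N^{-1/L}$.
- **(H4)** The network is mean-square stable: $\rho(V_2)\le1-1/L$.

Under (H4), the *stability exponent* is
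$$\alpha=\sup\{s\ge2:\rho(V_s)<1\}\in(2,\infty].$$

## 3 Marginal Likelihood Given Network Parameters

Given $A$ and $W$, the vector $y$ is centered Gaussian with covariance
$$\Sigma_y=GG^\top\otimes K_t+(\sigma_f^2\,GBB^\top G^\top+\sigma_y^2I)\otimes I .$$
Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, and let $\kappa^\downarrow,\kappa^\uparrow$ be the extreme eigenvalues of $K_t$. Set
$$\lambda_\circ=\sigma_y^2+\frac{\kappa^\downarrow\sigma_f^2}{\kappa^\downarrow+\sigma_f^2}.$$

**Lemma 1.** *For all $k\le n$,*
$$\lambda_\circ\le\lambda_k\le\sigma_y^2+2\sigma_f^2+(\kappa^\uparrow+2\sigma_f^2)\,\varsigma_{\lceil k/T\rceil}(G)^2 .$$
*For $k\le N$, also $\lambda_k\ge\kappa^\uparrow\varsigma_k(G)^2$.*

**Proof.** Since $GB=G-I$, diagonalizing $K_t$ splits $\Sigma_y$ into $T$ blocks $\kappa GG^\top+\sigma_f^2(G-I)(G-I)^\top+\sigma_y^2I$. The bound $\lambda_\circ$ follows from
$$\kappa|u|^2+\sigma_f^2|u-v|^2\ge\frac{\kappa\sigma_f^2}{\kappa+\sigma_f^2}|v|^2$$
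with $u=G^\top v$. The other two bounds follow from $0\preceq(G-I)(G-I)^\top\preceq2GG^\top+2I$. ∎

## 4 Numerical Stability

We first recall Theorem 3 of DBN. Let $v$ and $v'$ be the largest row or column sums of $(p_{ij}w_{ij}^2)$ and of $(w_{ij}^2)$, respectively. Their hypothesis is that, for a constant $\gamma_0\in(0,1)$,
$$v'N^{-\gamma_0}\le v\le\frac1{200N}.\tag{1}$$
Their conclusion is that, for any $c>0$ and large $N$, with probability at least $1-N^{-c}$,
$$\kappa^\downarrow/2+\sigma_y^2\le\lambda_n\le\lambda_1\le2\kappa^\uparrow+\sigma_f^2+\sigma_y^2.\tag{2}$$

Condition (1) gives $w_{ij}^2\le N^{\gamma_0-1}/200$, $\|\bar B\|_F^2\le1/200$ and $\rho(V_2)\le1/(200N)$. It therefore implies (H1)–(H4) with $L=2/(1-\gamma_0)$. Our assumptions also allow $\rho(V_2)$ close to one and weights of order one.

**Theorem 2.** *Let $s>2$. Assume (H1)–(H4) and $\rho(V_s)\le1-1/L$. There are $C,c>0$, depending only on $s$ and $L$, such that the following holds for $N\ge C$ and $N^{-c}\le\delta<1$. With probability at least $1-\delta$, we have $\|G\|_s\le CN^{1/s}/\delta$ and*
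$$\lambda_\circ\le\lambda_k\le\lambda_\bullet\Big(\frac nk\Big)^{2/s}\quad(1\le k\le n),\qquad\lambda_\bullet=\sigma_y^2+\frac{C(\kappa^\uparrow+\sigma_f^2)}{\delta^2}.$$

(Proof in §8.1–8.4.) Our main result is that the exponent obtained by letting $s$ increase to $\alpha$ is exact, for every admissible choice of parameters and every eigenvalue.

**Theorem 3.** *Fix $L$, $K_t$, $\sigma_f^2$ and $\sigma_y^2$. For each $N$, choose any parameters satisfying (H1)–(H4), with stability exponent $\alpha=\alpha_N$. For every $\varepsilon>0$, with probability tending to one,*
$$N^{-\varepsilon}\Big(\frac nk\Big)^{2/\alpha}\le\lambda_k\le N^{\varepsilon}\Big(\frac nk\Big)^{2/\alpha}\qquad\text{for all }1\le k\le n .$$

(Proof in §8.5.) The condition number of $\Sigma_y$ is thus $N^{2/\alpha+o(1)}$. If $\alpha$ stays bounded, no fixed interval contains the spectrum, and by Lemma 1 the smallest singular value of $I-B$ is $N^{-1/\alpha+o(1)}$.

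Beyond the threshold in (H4), growth is polynomial whatever the higher moments are.

**Theorem 4.** *Assume (H1), $\|\bar B\|_F\le L$ and $\rho(V_2)\ge1+1/L$. With probability tending to one, $\lambda_1\ge\kappa^\uparrow N^{1/5}/4$.*

(Proof in §8.6.) Suppose (H1)–(H3) hold and $\rho(V_2)$ stays away from one. Theorems 3 and 4 then give a necessary and sufficient condition: $\lambda_1=N^{o(1)}$ in probability exactly when $\rho(V_2)<1$ eventually and $\alpha\to\infty$.

Below the threshold, the large eigenvalues are too few to change the order of the likelihood. Since $\sum_{k\le n}\log(n/k)\le n$, Theorem 2 gives the following.

**Corollary 5.** *On the event of Theorem 2, for all $y$,*
$$\frac n2\log(2\pi\lambda_\circ)\le-\log p(y\mid A,W)\le\frac n2\log(2\pi\lambda_\bullet)+\frac ns+\frac{|y|^2}{2\lambda_\circ}.$$

For completeness, we record a condition under which the fixed interval itself survives. It is implied by (1) for large $N$. Unlike the theorems above, it is a routine consequence of known norm bounds.

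**Proposition 6.** *For each $c>0$ there is $\theta>0$ with the following property. If $\|\bar B\|\le1/4$ and $v+\max_{ij}w_{ij}^2\log N\le\theta$, then (2) holds with probability at least $1-N^{-c}$.*

(Proof in §8.7.)

## 5 Related Work

The norm bounds of Bandeira and van Handel (2016) handle the case $\|B\|<1$. Beyond it, the strongest general tools compare singular values with those of a free model (Bandeira, Boedihardjo and van Handel, 2023; Brailovskaya and van Handel, 2022; Bandeira, Cipolloni, Schröder and van Handel, 2024). Their errors are at least the size of an entry times a power of $\log N$, so they give no lower bound on $\varsigma_N(I-B)$ for weights of order one. Theorem 3 shows that the obstruction is real: the free model depends only on means and variances, and $\alpha$ does not.

Eigenvalues of sparse directed networks are located by Bordenave, Coste and Nadakuditi (2020), Han (2025), and Coste and Zhu (2026), among others. Since $B$ is not normal, its eigenvalues do not determine $\|G\|$. For $\mathrm{Bern}(d/N)$ matrices and almost every shift, Sah, Sahasrabudhe and Sawhney (2023) bound the smallest singular value below by $e^{-o(N)}$. Their result includes shifts inside the spectrum, where we have no such bound. They also expose the nodes one at a time.

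The equation $\rho(V_\alpha)=1$ is of the type introduced by Kesten (1973). On weighted trees, it gives the tail of the signal at the root (Jelenković and Olvera-Cravioto, 2012). Chen, Litvak and Olvera-Cravioto (2017) transfer such recursions to a typical node of a random graph. Theorem 3 concerns the singular values of the finite matrix, including the extreme ones, which a local limit does not determine. We know of no earlier result giving this exponent.

Several tools in the proofs are borrowed:

- The $2\times2$ Schur recursion for Girko's Hermitization is standard (Bordenave, Caputo and Chafaï, 2011).
- Iterating a moment bound along paths while averaging over resonances goes back to Aizenman and Molchanov (1993).
- Matrices of self-avoiding paths were used by Massoulié (2014).
- Lemmas 7–9 are variants of the classical inequalities of Carleman, Rosenthal–Pinelis and Klein.

## 6 Examples

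### 6.1 Bounded degree

Let $p_{ij}=m/N$, $\mu_{ij}=0$ and $\sigma_{ij}=\sigma$, with $m\sigma^2<1$. Then $\alpha$ converges to the root above $2$ of
$$m\,\sigma^\alpha\,\mathbb E|\mathcal N(0,1)|^\alpha=1 .$$
For $m=9/5$ and $\sigma^2=1/3$ the root is $6$, so $\lambda_k=(n/k)^{1/3}N^{o(1)}$.

### 6.2 Dense networks

Let $p_{ij}=p$ be fixed, $\mu_{ij}=0$ and $\sigma_{ij}^2=g^2/(pN)$. Then $\rho(V_2)\to g^2$, and $\rho(V_s)\to0$ for every $s>2$. For $g<1$ we get $\lambda_1=N^{o(1)}$. For $g>1$, Theorem 4 gives polynomial growth. So the threshold in (H4) cannot be raised above one.

### 6.3 Short cycles

The entrywise bound in (H1) cannot be replaced by bounds on row and column sums. Take $N/2$ disjoint two-cycles with $\mathcal N(0,\sigma^2)$ weights. For fixed $s$ and small $\sigma$, all row and column sums of $V_2$ and $V_s$ are small. However, each block of $G$ has an entry $1/(1-WW')$, and $WW'$ has a positive continuous density near $1$. Hence $\lambda_1\ge N^{2-o(1)}$ with probability tending to one.

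## 7 Conclusion & Discussion

Under (H1)–(H4), the second moments of the arcs keep the likelihood of linear size, and the higher moments decide the conditioning through the single number $\alpha$. Three questions remain open here. We do not identify the factor $N^{o(1)}$ in Theorem 3. We do not treat means of unbounded Frobenius norm. We also leave out the critical window $\rho(V_2)\to1$, which contains the Bernoulli version of the prior used in the experiments of DBN.

## 8 Proofs

Throughout, $N$ is large. Unless stated otherwise, $C$ depends only on $s$ and $L$, and it may change from line to line. Assumptions (H1)–(H4) are invariant under transposition. By (H1), for every $r\ge2$,
$$V_r(i,j)\le C_r\,w_{ij}^{r-2}/N\le C_r'/N.\tag{3}$$

We prove Theorem 2 first for the centered matrix $X$ and then add the mean.

### 8.1 Helper inequalities

**Lemma 7.** *Let $V$ be an $N\times N$ matrix with entries in $[0,\omega/N]$ and $\rho(V)\le\rho_0<\rho_1$. Then $V^k(i,j)\le C\rho_1^k/N$ for all $k\ge1$, where $C=C(\omega,\rho_0,\rho_1)$.*

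**Proof.** Put $V$ in Schur form, with strictly upper triangular part $U$. Then $\|U\|_F\le\omega$. Let $\epsilon=(\rho_1-\rho_0)/2$. Cut the indices greedily into maximal consecutive intervals on which the principal submatrix of $U$ has Frobenius norm at most $\epsilon$.

Each interval but the last, when extended by one index, has squared Frobenius mass above $\epsilon^2$. These masses come from disjoint entries of $U$. So there are $m\le1+\omega^2/\epsilon^2$ intervals.

The Schur form is the sum of a block diagonal matrix of norm at most $\rho_0+\epsilon$ and a strictly block triangular matrix of norm at most $\omega$. A product with $m$ factors of the second kind vanishes. Hence
$$\|V^k\|\le\sum_{j<m}\binom kj\omega^j(\rho_0+\epsilon)^{k-j}\le C\rho_1^k .$$
Finally, $V^k(i,j)\le(\omega^2/N)\|V^{k-2}\|$ for $k\ge2$. ∎

**Lemma 8.** *Let $s>2$ and $\epsilon>0$. For a fixed Euclidean vector $z$ and independent centered random vectors $\zeta_j\in L^s$,*
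$$\mathbb E\Big|z+\sum_j\zeta_j\Big|^s\le(1+\epsilon)\sum_j\mathbb E|\zeta_j|^s+C_{s,\epsilon}\Big(|z|^2+\sum_j\mathbb E|\zeta_j|^2\Big)^{s/2}.$$

**Proof.** For all vectors $a,b$,
$$|a+b|^s\le|a|^s+s|a|^{s-2}\langle a,b\rangle+(1+\epsilon)|b|^s+C_{s,\epsilon}|a|^{s-2}|b|^2 .$$
This is immediate when $|a|/|b|$ is small in terms of $s,\epsilon$, and follows from Taylor's formula otherwise. Apply it to the successive partial sums. If $m$ is the left side of the lemma, Jensen's inequality gives
$$m\le|z|^s+(1+\epsilon)\sum_j\mathbb E|\zeta_j|^s+C_{s,\epsilon}\,m^{1-2/s}\sum_j\mathbb E|\zeta_j|^2 .$$
By Young's inequality, the last term is at most $\epsilon m+C_{s,\epsilon}'(\sum_j\mathbb E|\zeta_j|^2)^{s/2}$. Rearrange and rename $\epsilon$. ∎

**Lemma 9.** *For $s>2$ and real symmetric $F,\Delta$,*
$$\operatorname{tr}|F+\Delta|^s\le\operatorname{tr}|F|^s+s\operatorname{tr}(F|F|^{s-2}\Delta)+C\operatorname{tr}(|F|^{s-2}\Delta^2)+C\|\Delta\|^{s-2}\operatorname{tr}\Delta^2 .$$

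**Proof.** Assume $\Delta\ne0$. Let $(x_k,f_k)$ and $(x'_l,f'_l)$ be orthonormal eigensystems of $F$ and $F+\Delta$. Then $(x_l'-x_k)\langle f_k,f_l'\rangle=\langle f_k,\Delta f'_l\rangle$. Sum the scalar inequality
$$|x_l'|^s-|x_k|^s-sx_k|x_k|^{s-2}(x_l'-x_k)\le C(|x_k|^{s-2}+|x_l'|^{s-2})(x_l'-x_k)^2$$
with weights $\langle f_k,f_l'\rangle^2$. This bounds the Taylor remainder by
$$C\operatorname{tr}(|F|^{s-2}\Delta^2)+C\operatorname{tr}(|F+\Delta|^{s-2}\Delta^2).$$

To handle the second trace, let $\psi(x)=(|x|+(s-2)\|\Delta\|)^{s/2-1}$. Since $|\psi'|\le\psi/(2\|\Delta\|)$ and $\psi$ increases with $|x|$,
$$|\psi(x')-\psi(x)|\le|x'-x|\,\frac{\psi(x)+\psi(x')}{2\|\Delta\|}.$$
Put $m=\|\psi(F)\Delta\|_F$ and $m'=\|\psi(F+\Delta)\Delta\|_F$. Expanding in the two eigenbases gives
$$\|\psi(F+\Delta)-\psi(F)\|_F\le\frac{m+m'}{2\|\Delta\|}.$$
Thus $m'\le m+(m+m')/2$, that is, $m'\le3m$. The second trace is therefore at most $9\operatorname{tr}(\psi(F)^2\Delta^2)$, and the lemma follows. ∎

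### 8.2 Adding one node

Let $t\ge1$ and $\eta=1/t$. For $S\subseteq[N]$, let $X_S$ be the principal submatrix of $X$ and $Y=I-X_S$. Define the symmetric matrices
$$F_S=\begin{pmatrix}\eta I&Y\\Y^\top&-\eta I\end{pmatrix}^{-1},\qquad Q_S=(Y^\top Y+\eta^2)^{-1},\qquad\tilde Q_S=(YY^\top+\eta^2)^{-1}.$$
Then $F_S^2=\operatorname{diag}(\tilde Q_S,Q_S)$ and $\|F_S\|\le t$.

Fix $i\in S$ and put $S'=S\setminus\{i\}$. Let $F$ be $F_{S'}$, padded with zeros in the two coordinates $e_i^{(1)},e_i^{(2)}$ of node $i$. In the rest of the appendix, $x=(X_{ij})_{j\in S'}$ is placed in the second block of coordinates and $y=(X_{ji})_{j\in S'}$ in the first. Then $x$, $y$ and $F$ are independent. We write $\mathbb E'$ and $\mathbb P'$ for integration over $x$ and $y$. Set
$$u=e_i^{(1)}+Fx,\quad u'=e_i^{(2)}+Fy,\quad a=|u|^2,\quad b=|u'|^2,$$
$$\xi=x^\top Fy,\qquad d=(1-\xi)^2+\eta^2ab .$$
Thus $a=1+x^\top Q_{S'}x$ and $b=1+y^\top\tilde Q_{S'}y$. Also $u\perp u'$, because $F^2$ is block diagonal.

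The diagonal blocks of $F_{S'}$ are $\eta\tilde Q_{S'}$ and $-\eta Q_{S'}$. So the Schur complement at node $i$ is
$$\begin{pmatrix}\eta a&1-\xi\\1-\xi&-\eta b\end{pmatrix}.$$
Block inversion gives
$$\Delta:=F_S-F=\frac{\eta b\,uu^\top-\eta a\,u'u'^\top+(1-\xi)(uu'^\top+u'u^\top)}d,\tag{4}$$
$$\Delta^2=\frac{b\,uu^\top+a\,u'u'^\top}d,\qquad\|\Delta\|^2=\frac{ab}d\le t^2,\qquad Q_S(i,i)=\frac ad\le t^2.\tag{5}$$
Since $\Delta$ has rank two, singular values interlace. For nondecreasing $f$ with $f(0)=0$ we therefore have
$$\operatorname{tr}f(F_S^2)\le\operatorname{tr}f(F_{S'}^2)+2f(t^2).\tag{6}$$

### 8.3 The centered case

Fix the parameters
$$\nu=\frac1{10sL},\qquad c_0=\frac\nu2\min\Big(1,\frac s2-1\Big),\qquad t=N^{(1+c_0)/s},\qquad\epsilon=\frac1{8L}.$$
Since $c_0<(s-2)/(s+2)$, there is $c'>0$ with
$$t^2\le t^{1+s/2}\le N^{1-c'}.\tag{7}$$

**Theorem 10.** *Under the assumptions of Theorem 2, let $1\le z\le N^{c_0}$. With probability at least $1-C/z$, the inverse $G_0=(I-X)^{-1}$ exists and $\|G_0\|_s^s\le Nz$.*

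We first control the event that the new node closes a strong feedback loop. Choose $\epsilon_0\in(0,1/2]$ with $(1-\epsilon_0)^{-s}\le1+\epsilon/2$, and let $\mathcal R=\{|\xi|>\epsilon_0\}$. Given $x$, we have $\xi=\sum_j\beta_jX_{ji}$ with $\sum_j\beta_j^2\le a$. By (3) and Chebyshev's inequality,
$$\mathbb P'(\mathcal R\mid x)\le Ca/N.\tag{8}$$

**Lemma 11.** *For $r\in\{2,s\}$,*
$$\mathbb E'Q_S(i,i)^{r/2}\le(1+\epsilon)\,\mathbb E'a^{r/2}.$$
*Moreover, $\mathbb E'[\|\Delta\|^s1_{\mathcal R}]\le C\,\mathbb E'(a^{s/2}+b^{s/2})$.*

**Proof.** Let $\mathcal B_a=\mathcal R\cap(\{a>N^\nu\}\cup\{|1-\xi|\le N^{-7\nu}\})$. We claim that
$$\mathbb P'(\mathcal B_a\mid x)\le Ca^{s/2}N^{-1-2c_0}.\tag{9}$$
If $a>N^\nu$, this follows from (8).

Suppose $a\le N^\nu$. Let $J$ be the set of $j$ with $w_{ji}>N^{-\nu}$ and $|\beta_j|>N^{-\nu}$. By (3),
$$\sum_{j\notin J}\mathbb E|\beta_jX_{ji}|^s\le CN^{-1-\nu(s-2)}\sum_j(|\beta_j|^s+\beta_j^2).$$
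Lemma 8 and Markov's inequality show that $|\sum_{j\notin J}\beta_jX_{ji}|>1/4$ has probability at most $Ca^{s/2}(N^{-1-\nu(s-2)}+N^{-s/2})$. This is within the bound (9).

Next, $|J|\le aN^{2\nu}$, and (H1) gives $p_{ji}\le LN^{2\nu-1}$ for $j\in J$. Hence $\sum_{J}p_{ji}\le LaN^{4\nu-1}$. There are two cases.

- If $A_{ji}=0$ for all $j\in J$, then $|\sum_J\beta_jX_{ji}|=|\sum_J\beta_jp_{ji}\mu_{ji}|\le L^2N^{6\nu-1}\le1/4$. So $|1-\xi|\ge1/2$ outside the event just bounded.
- Otherwise, given the $A_{ji}$, the variable $\xi$ is Gaussian. By (H3), its standard deviation is at least $N^{-2\nu}/C$. This case contributes at most $CaN^{4\nu-1}N^{2\nu}N^{-7\nu}=CaN^{-1-\nu}$.

This proves (9).

Off $\mathcal R$ we have $(a/d)^{r/2}\le(1+\epsilon/2)a^{r/2}$. For $r=2$, given $x$, the event $\mathcal R$ adds at most $Ct^2a/N=o(1)\,a$. For $r=s$, the event $\mathcal B_a$ adds at most $t^s\,\mathbb P'(\mathcal B_a\mid x)\le CN^{-c_0}a^{s/2}$. By (8), the event $\mathcal R\setminus\mathcal B_a$ adds at most $CN^{7s\nu+\nu-1}a^{s/2}$. Both are $o(1)\,a^{s/2}$, which proves the first assertion.

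Define $\mathcal B_b$ symmetrically. On $\mathcal B_a\cup\mathcal B_b$, use $\|\Delta\|\le t$, (9) and its transpose. The rest of $\mathcal R$ has probability at most $CN^{\nu-1}$, and there $\|\Delta\|^s\le N^{8s\nu}$. Since $(8s+1)\nu<1$, the second assertion follows. ∎

Put $\tau_S=1+N^{-1}\operatorname{tr}F_S^2$. Call a family $(\Phi_S)$ a *slow weight* if each $\Phi_S\ge0$ is a bounded function of $X_S$ and $\Phi_S\le(1+\epsilon)\Phi_{S\setminus\{i\}}$ for all $i\in S$.

**Lemma 12.** *For every slow weight,*
$$\mathbb E[\Phi_SQ_S(i,i)]\le C\max_{U\subseteq S'}\mathbb E\Phi_U,\qquad\mathbb E[\Phi_{S'}a^{s/2}]\le C\max_{U\subseteq S'}\mathbb E[\Phi_U\tau_U^{s/2}].$$

**Proof.** We have $\mathbb E'a=1+\sum_{j\in S'}V_2(i,j)Q_{S'}(j,j)$. Lemma 8, applied to $u$, gives
$$\mathbb E'a^{s/2}\le(1+\epsilon)\sum_{j\in S'}V_s(i,j)Q_{S'}(j,j)^{s/2}+C\tau_{S'}^{s/2}.\tag{10}$$
For $r\in\{2,s\}$, let $h(S,i)=\mathbb E[\Phi_{S'}a^{r/2}]$, and let $m$ be the corresponding maximum in the statement. By Lemma 11,
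$$\mathbb E[\Phi_SQ_S(i,i)^{r/2}]\le(1+\epsilon)^2h(S,i).$$
Using this for the pairs $(S',j)$, we get
$$h(S,i)\le Cm+(1+\epsilon)^3\sum_{j\in S'}V_r(i,j)\,h(S',j).$$
Iterate until the set is empty. Since $(1+\epsilon)^3(1-1/(2L))<1$, Lemma 7 bounds the row sums of $\sum_{k\ge0}(1+\epsilon)^{3k}V_r^k$ by $C$. Hence $h(S,i)\le Cm$. ∎

**Proof of Theorem 10.** Let $Z_S=\operatorname{tr}|F_S|^s$ and $z_m=1+N^{-1}\max_{|S|\le m}\mathbb EZ_S$. We show that $z_{m+1}\le(1+C/N)z_m$.

*Step 1: $\tau$ can be treated as a constant.* By (6) and (7), $(\tau_S^q)$ is a slow weight for $0\le q\le\lceil\log^2N\rceil$. Since $\operatorname{tr}F_S^2=2\operatorname{tr}Q_S$, Lemma 12 gives
$$\max_S\mathbb E\tau_S^{q+1}\le C_1\max_S\mathbb E\tau_S^q,$$
with $C_1$ independent of $q$. Markov's inequality yields $\mathbb P(\tau_S>eC_1)\le e^{-\log^2N}$. So for any random variable $0\le H\le N^C$,
$$\mathbb E[\tau_S^{s/2}H]\le C\,\mathbb EH+1.\tag{11}$$

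*Step 2: $\mathbb E\|\Delta\|^s\le Cz_m$ when $|S'|=m$.* Let
$$\phi(q)=q\min(q,t)^{s/2-1},\qquad\chi_U=1+N^{-1}\operatorname{tr}\phi(F_U^2).$$
Since $\phi(t^2)=t^{1+s/2}$, (6) and (7) show that $\chi$ is a slow weight. Also $\chi_U\le1+Z_U/N$. Lemma 12 and (11) give
$$\mathbb Ea^{s/2}\le\mathbb E[\chi_{S'}a^{s/2}]\le Cz_m.\tag{12}$$

Split $\tilde Q_{S'}=Q^-+Q^+$ into its spectral parts with eigenvalues at most $t$ and above $t$. Then
$$\min(b,t)\le1+y^\top Q^-y+\min(y^\top Q^+y,t).$$
Apply Lemma 8 to the first two terms, using $\sum_jQ^-(j,j)^{s/2}\le\operatorname{tr}(Q^-)^{s/2}$. The $(s/2)$-th power of the last term is at most $t^{s/2-1}y^\top Q^+y$. By (3), we obtain
$$\mathbb E'\min(b,t)^{s/2}\le C(\tau_{S'}^{s/2}+\chi_{S'}).$$
Given $F$, the variables $a$ and $b$ are independent, and $\mathbb E'a^{s/2}\le Ct^s$ by (10). So (11) and (12) give $\mathbb E[a^{s/2}\min(b,t)^{s/2}]\le Cz_m$. The same holds with $a$ and $b$ exchanged.

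Off $\mathcal R$, (5) gives
$$\|\Delta\|^2\le4\min(ab,t^2)\le4\max\{a\min(b,t),\,b\min(a,t)\}.$$
On $\mathcal R$, use Lemma 11 and (12). This completes the step.

*Step 3: the increment of $Z$.* Put
$$\Psi=F|F|^{s-2},\qquad\zeta=u^\top\Psi u'=x^\top F^2\Psi y,\qquad\Omega=b\,x^\top|F|^sx+a\,y^\top|F|^sy .$$
Off $\mathcal R$ we have $d\ge1/4$ and $d\ge\eta\sqrt{ab}$, and therefore
$$\Big|\frac{1-\xi}d-1\Big|\le2|\xi|+\eta\sqrt{ab}.$$
Since $\eta\|F\|\le1$, each of $\eta b|u^\top\Psi u|$, $\eta a|u'^\top\Psi u'|$ and $\eta\sqrt{ab}\,|\zeta|$ is at most $\Omega$. So off $\mathcal R$, (4) and (5) give
$$\operatorname{tr}(\Psi\Delta)\le2\zeta+4|\xi\zeta|+C\Omega,\qquad\operatorname{tr}(|F|^{s-2}\Delta^2)\le4\Omega,$$
and we apply Lemma 9. On $\mathcal R$, we use $Z_S\le2^s(Z_{S'}+2\|\Delta\|^s)$ and $|\zeta|\le|\xi\zeta|/\epsilon_0$. In both cases,
$$Z_S\le Z_{S'}+2s\zeta+C\big(|\xi\zeta|+\Omega+Z_{S'}1_{\mathcal R}+\|\Delta\|^s\big).$$

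Now $\mathbb E'\zeta=0$, and (3) gives
$$\mathbb E'\Omega\le\frac{C\tau_{S'}Z_{S'}}N,\qquad\mathbb P'(\mathcal R)\le C\,\mathbb E'\xi^2\le\frac{C\tau_{S'}}N,$$
$$\mathbb E'\zeta^2\le\frac{C\operatorname{tr}|F|^{2s+2}}{N^2}\le\frac{Ct^2Z_{S'}^2}{N^2}.$$
As $t^2\le N$, the Cauchy–Schwarz inequality gives $\mathbb E'|\xi\zeta|\le C\tau_{S'}Z_{S'}/N$. By (11) and Step 2, $\mathbb EZ_S\le\mathbb EZ_{S'}+Cz_m$. This is the claimed recursion. Since $z_0=1$, we get $\mathbb EZ_{[N]}\le CN$.

*Step 4: removing the regularization.* With probability at least $1-C/z$,
$$\sum_k\big(\varsigma_k(I-X)^2+\eta^2\big)^{-s/2}\le2^{-s/2}Nz\le(2\eta^2)^{-s/2}.$$
Then every $\varsigma_k(I-X)$ is at least $\eta$. Removing $\eta^2$ therefore multiplies the sum by at most $2^{s/2}$. ∎

### 8.4 From Theorem 10 to Theorem 2

A *path* is a sequence $\gamma=(i_0,\dots,i_k)$ of distinct nodes. Its arcs are the pairs $(i_{l-1},i_l)$, and its weight is $X(\gamma)=\prod_lX_{i_{l-1}i_l}$. Let $P_{ij}$ be the sum of $X(\gamma)$ over the paths from $i$ to $j$, with $P_{ii}=1$. Prepending an arc to a path gives either a path or a walk that revisits its starting node. Hence
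$$(I-X)P=I-\Lambda,\qquad\text{so that}\qquad G_0=P+G_0\Lambda.\tag{13}$$
Here $\Lambda_{ij}$ is the sum of the weights of the pairs formed by a cycle through $i$ and a path from $i$ to $j$ that meets the cycle only at $i$.

Products of entries of $X$ over distinct sets of arcs are orthogonal. Distinct nontrivial paths have distinct arc sets. For fixed $i$, so do distinct pairs. By Lemma 7, $\Gamma=\sum_{k\ge1}V_2^k$ has entries at most $C/N$, and
$$\mathbb EP_{ij}^2\le\Gamma_{ij}\quad(i\ne j),\qquad\mathbb E\Lambda_{ij}^2\le\Gamma_{ii}(1_{i=j}+\Gamma_{ij}).$$
Consequently, for deterministic matrices $U,U'$,
$$\mathbb E\|U(P-I)U'\|_F^2\le\frac CN\|U\|_F^2\|U'\|_F^2,\qquad\mathbb E\|\Lambda U\|_F^2\le\frac CN\|U\|_F^2 .$$

Let $D=\bar B(I-\bar B)^{-1}$, so $\|D\|_F\le L^2$. Let $1\le z\le N^{c_1}$, with $c_1>0$ small in terms of $s$ and $L$. With probability at least $1-C/z$, the conclusion of Theorem 10 holds together with
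$$\|\Lambda\|,\ \|(P-I)D\|\le\sqrt z,\qquad\|\Lambda D\|,\ \|D(P-I)D\|\le\sqrt{z/N},$$
and with the same bounds for the transposed network. We work on this event, where $\|G_0\|\le(Nz)^{1/s}\le\sqrt N$.

Put $\Theta=(G_0-I)D$. By (13), $\Theta=(P-I)D+G_0\Lambda D$, so $\|\Theta\|\le2\sqrt z$. By transposition, $\|DG_0\|\le C\sqrt z$. Hence
$$\|D\Theta\|\le\|D(P-I)D\|+\|DG_0\|\,\|\Lambda D\|\le Cz/\sqrt N .$$
Since $s>2$ and $c_1$ is small, $\|\Theta^2\|\le\|G_0-I\|\,\|D\Theta\|\le1/2$. So $(I-\Theta)^{-1}=(I+\Theta)(I-\Theta^2)^{-1}$ has norm at most $6\sqrt z$.

The factorization $I-B=(I-X)(I-\Theta)(I-\bar B)$ and (13) give
$$G=(I-\bar B)^{-1}(I-\Theta)^{-1}G_0,\qquad P=(I-\Theta)(I-\bar B)G(I-\Lambda).$$
Therefore
$$\|G\|_s\le CzN^{1/s},\qquad\varsigma_k(P)\le Cz\,\varsigma_k(G)\quad(k\le N).\tag{14}$$
Take $z=C/\delta$. Since $\varsigma_k(G)\le k^{-1/s}\|G\|_s$, Lemma 1 completes the proof of Theorem 2. ∎

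### 8.5 Proof of Theorem 3

By Hölder's inequality, $s\mapsto\mathbf 1^\top V_s^k\mathbf 1$ is log-convex. Taking $k$-th roots and limits shows that $s\mapsto\rho(V_s)$ is log-convex (Kingman, 1961). Thus $\rho(V_s)<1$ on $[2,\alpha)$. By continuity, $\rho(V_\alpha)=1$ if $\alpha<\infty$.

It suffices to work along subsequences on which $\alpha\to\bar\alpha\in[2,\infty]$. By (H4), the bound $\rho(V_3)\le C$ and log-convexity, $\bar\alpha>2$.

For fixed $s\in(2,\bar\alpha)$, log-convexity keeps $\rho(V_s)$ bounded away from one. So Theorem 2 applies with a larger $L$ and $\delta=1/\log N$. Letting $s\uparrow\bar\alpha$ proves the upper bound. If $\bar\alpha=\infty$, the lower bound follows from $\lambda_k\ge\sigma_y^2$.

Assume now $\bar\alpha<\infty$. Fix $0<\vartheta<1/\bar\alpha$. Put $h=N^\vartheta$ and $\ell=\lceil C_2\log N\rceil$, with $C_2$ large. Lemma 7, with $\rho_1$ arbitrarily close to one, gives
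$$\sum_{k=1}^{\ell}V_\alpha^k(i,j)\le N^{-1+o(1)},\qquad\text{while}\qquad\sum_{k\ge1}V_2^k(i,j)\le C/N.\tag{15}$$

Call a path $\gamma$ of length at most $\ell$ *critical* if:

- $|X(\gamma)|>h$;
- every proper subpath has weight at most $h$ in absolute value;
- every arc has weight at most $\log N$ in absolute value.

All subpaths of a critical path, including itself, then have weight at most $h\log N$ in absolute value. Let $\Xi=\sum_{\gamma\text{ critical}}|X(\gamma)|^\alpha$.

*Step 1: $\mathbb E\Xi\ge N^{1-o(1)}$.* Let $f\ge0$ be a Perron vector of $V_\alpha$ with largest entry one. By (3), $1\le(C/N)\sum_jf_j$. Hence
$$\mathbf 1^\top V_\alpha^\ell\mathbf 1\ge\mathbf 1^\top V_\alpha^\ell f=\sum_jf_j\ge N/C .$$
The left side is a sum over walks of length $\ell$. Cutting a walk at two visits of a repeated node and using (15) shows that the walks which are not paths contribute at most $N^{o(1)}$. Therefore $\sum_\gamma\mathbb E|X(\gamma)|^\alpha\ge N/C$, where the sum is over paths of length $\ell$.

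Two parts of this sum are negligible. The events $|X(\gamma)|\le h$ contribute at most $h^{\alpha-2}\mathbf 1^\top V_2^\ell\mathbf 1\le1$, by Lemma 7 and the choice of $C_2$. The events that some arc exceeds $\log N$ contribute $o(1)$, by (15) and the Gaussian tail bound
$$\mathbb E\big[|X_{ij}|^\alpha1_{|X_{ij}|>\log N}\big]\le e^{-(\log N)^2/C}.$$

In all remaining cases $\gamma$ contains a critical subpath, namely a shortest subpath of absolute weight above $h$. Sum over its position and over the portions before and after it, using independence and (15). This gives $N/C\le N^{o(1)}\,\mathbb E\Xi$.

*Step 2: overlaps.* Fix a path $\gamma$ from $i$ to $j$. Let $\mathbb E_\gamma$ denote expectation given any values of its arcs that make it critical. We claim that
$$\mathbb E_\gamma\sum_{\gamma'}|X(\gamma')|^\alpha\le h^\alpha N^{o(1)},\qquad\mathbb E_\gamma\big(P_{ij}-X(\gamma)\big)^2\le h^4N^{-1+o(1)},\tag{16}$$
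where $\gamma'$ ranges over paths of length at most $\ell$ that share a node with $\gamma$.

The intersection of $\gamma'$ with $\gamma$ consists of $m\ge1$ disjoint subpaths of $\gamma$, possibly single nodes. Along $\gamma'$ they are joined by $m-1$ nonempty pieces with prescribed endpoints. There are also an initial and a final piece, possibly empty. None of these pieces uses an arc of $\gamma$.

For $r\in\{2,\alpha\}$, the sum of the $r$-th powers of the absolute weights over the choices of one common subpath is at most $(\ell+1)^2(h\log N)^r$. By (15), each joining piece contributes $N^{-1+o(1)}$ and each outer piece $N^{o(1)}$. The total for a given $m$ is thus at most
$$h^rN^{o(1)}\big(h^rN^{-1+o(1)}\big)^{m-1}.$$
The ratio tends to zero because $\vartheta\bar\alpha<1$. Summing over $m\ge1$ with $r=\alpha$ gives the first bound.

For the second bound, a path $\gamma'\ne\gamma$ from $i$ to $j$ has $m\ge2$. It is determined by its arcs outside $\gamma$: starting at $i$, follow such an arc whenever one leaves the current node, and follow $\gamma$ otherwise. So the weights of these paths are orthogonal under $\mathbb E_\gamma$. Summing over $m\ge2$ with $r=2$ proves (16). Here no restriction on the length is needed in (15).

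*Step 3: many entries of $P$ are large.* Paths with no common arc contribute independent terms to $\Xi$. So (16) gives
$$\operatorname{Var}\Xi\le h^\alpha N^{o(1)}\,\mathbb E\Xi=o\big((\mathbb E\Xi)^2\big).$$

Fix $\varepsilon>0$. Call a critical path from $i$ to $j$ *good* if $|P_{ij}|\ge h/2$ and at most $N^\varepsilon$ critical paths go from $i$ to $j$. By (16) and Markov's inequality, the conditional probability that a critical path is not good is at most $h^2N^{-1+o(1)}+N^{-\varepsilon+o(1)}=o(1)$.

Hence, with probability tending to one, the good paths contribute at least $\mathbb E\Xi/2$ to $\Xi$. Each contributes at most $(h\log N)^\alpha$. So at least $N^{1-\bar\alpha\vartheta-2\varepsilon}$ entries of $P$ satisfy $|P_{ij}|\ge h/2$.

*Step 4: from entries to singular values.* The function $\psi(q)=(q-h^2/8)_+$ is convex and superadditive on $[0,\infty)$. Let $m$ be the number of $k$ with $\varsigma_k(P)^2>h^2/8$. For $s\in(2,\bar\alpha)$,
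$$\frac{h^2}8N^{1-\bar\alpha\vartheta-2\varepsilon}\le\sum_{ij}\psi(P_{ij}^2)\le\sum_i\psi\big((PP^\top)_{ii}\big)\le\sum_k\psi\big(\varsigma_k(P)^2\big)\le m^{1-2/s}\|P\|_s^2 .$$
By (14) with $z=\log N$, we have $\|P\|_s\le N^{1/s+o(1)}$ with probability tending to one. Hence
$$\frac{\log m}{\log N}\ge1-\frac{(\bar\alpha-2)\vartheta+3\varepsilon}{1-2/s}.$$
The right side tends to $1-\bar\alpha\vartheta$ as $\varepsilon\downarrow0$ and $s\uparrow\bar\alpha$.

By (14) and Lemma 1, for each $\varepsilon'>0$, with probability tending to one,
$$\lambda_k\ge N^{2\vartheta-\varepsilon'}\qquad\text{for all }k\le N^{1-\bar\alpha\vartheta-\varepsilon'}.$$
Apply this on a sufficiently fine finite grid of $\vartheta\in(0,1/\bar\alpha)$. For the remaining indices, $\log(n/k)/\log N$ is small and $\lambda_k\ge\sigma_y^2$ suffices. This proves the lower bound for all $k$. ∎

### 8.6 Proof of Theorem 4

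Let $h=N^{0.1}$, and let $m$ be the number of singular values of $I-X$ below $1/h$. We show below that $\mathbb Em\ge2N^{0.51}$ for large $N$.

This suffices. Changing one row of $X$ changes $m$ by at most one. By the bounded differences inequality, $m\ge N^{0.51}$ with probability tending to one. The matrix $\bar B$ is the sum of a matrix of rank at most $L^2h^2<m$ and a matrix of norm at most $1/h$. Hence $\varsigma_N(I-B)\le2/h$, and Lemma 1 gives the theorem.

Suppose that $\mathbb Em<2N^{0.51}$ along a subsequence. Use §8.2 with $t=N^{0.22}$, $S=[N]$ and any $i$. By interlacing, $F^2$ has at most $2m+2$ eigenvalues above $h^2$. Write $a=a_1+a_2$, where $a_2$ is the contribution of these eigenvalues to $|Fx|^2$. Split $b$ in the same way. By (3),
$$a_1\le1+h^2|x|^2,\qquad\mathbb Ea_2\le\frac{Ct^2(\mathbb Em+1)}N\le CN^{-0.05},\qquad\mathbb E\xi^2\le\frac{Ct^2}N .$$
All moments of $|x|$ and $|y|$ are bounded, by (3) and Lemma 8. So the event
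$$\mathcal G=\{|x|^2,|y|^2\le N^{0.01},\quad a_2,b_2\le N^{0.21},\quad|\xi|\le N^{-0.1}\}$$
fails with probability at most $CN^{-0.26}$. By Hölder's inequality,
$$\mathbb E[a1_{\mathcal G^c}]\le\mathbb Ea_2+Ch^2\,\mathbb P(\mathcal G^c)^{0.9}=o(1).$$
On $\mathcal G$ we have $\eta^2ab\le9N^{-0.02}$, so $d=1+o(1)$. With $q_i=\mathbb EQ_S(i,i)>0$, (5) gives $q_i\ge(1-o(1))\mathbb Ea$, uniformly in $i$.

The matrix $F_S^2-F^2$ has rank at most four and norm at most $t^2$. Therefore
$$\mathbb Ea=1+\sum_{j\ne i}V_2(i,j)\,\mathbb EQ_{S'}(j,j)\ge1+(V_2q)_i-\frac{Ct^2}N\ge(V_2q)_i .$$
Thus $V_2q\le(1+o(1))q$ entrywise for a positive vector $q$. This forces $\rho(V_2)\le1+o(1)$, a contradiction. ∎

### 8.7 Proof of Proposition 6

We use the tail bounds of Bandeira and van Handel (2016, §3.4) in the following form. Let an $N\times N$ matrix have independent centered entries whose variances sum to at most $v$ in every row and column. Suppose that the entries are all bounded by $w$, or all Gaussian with standard deviation at most $w$. Then, for each $c>0$, its norm is at most $C_c(\sqrt v+w\sqrt{\log N})$ with probability at least $1-N^{-c}/3$.

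Take $w=\max_{ij}w_{ij}$ and write $X=(A-p)\odot\mu+A\odot(W-\mu)$. The bound applies directly to the first term.

By Bernstein's inequality, with probability at least $1-N^{-c}/3$, all row and column sums of $(A_{ij}\sigma_{ij}^2)$ are at most $2v+C_cw^2\log N$. The bound then applies to the second term, conditionally on $A$.

For small $\theta$ we obtain $\|B\|\le0.29$ with probability at least $1-N^{-c}$. Then $I/2\preceq GG^\top\preceq2I$ and $\|GB\|\le1$, which gives (2). ∎
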